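\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algo}{Algorithm}[section]

\title{The longest stride --- Tseng's method is exactly optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much accuracy a proximal step, or a gradient evaluation, can buy in a regularized minimax problem. After $K$ iterations, the averaged iterates of Tseng's \emph{Forward-Backward-Forward (FBF)} method are known to have gap at most $LD^2/(2K)$. We show that this is the exact minimax value, constant included, for every $K$. No method with $K$ proximal steps does better, even if it is randomized, makes many queries in parallel and knows the coupling function, which may be taken bilinear. We also determine the exact gradient complexity of the accuracy certificate behind this bound, which remains meaningful for nonconvex-nonconcave games. With $N$ gradients its minimax value is $LD^2/(N+1)$ for odd $N$, attained again by FBF, and $LD^2/\sqrt{N(N+2)}$ for even $N$. Recycling gradients therefore cannot beat FBF on general smooth games. On convex-concave problems it can, and we give a single-call method that does.
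\end{abstract}

\section{Introduction}

Minimax problems with a smooth coupling and nonsmooth regularizers are commonly solved by combining gradient evaluations with proximal steps. The \emph{Extragradient method (EG)}~\cite{korpelevich,mirrorprox} spends two of each per iteration. The \emph{Forward-Backward-Forward (FBF)} method~\cite{tseng} saves one of the proximal steps. The \emph{forward-reflected-backward} method~\cite{malitskytam} saves a gradient as well, by reusing an old one.

With the training of Generative Adversarial Networks in mind, B\"ohm, Sedlmayer, Csetnek and Bo\c{t}~\cite{bscb} analyzed the last two methods together, calling the second one FBFp. They obtained the bound $D^2/(2\alpha K)$ on the gap after $K$ iterations, with step size $\alpha\le 1/L$ for FBF and $\alpha\le 1/(2L)$ for FBFp. Here $L$ is the Lipschitz constant of the gradient and $D$ is the size of the region in which the gap is measured. They point out that FBF is cheaper than EG in projections, whereas the gradient saved by FBFp is paid for by the shorter step.

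These comparisons concern factors of two, which the usual $\Omega(1/K)$ lower bounds cannot see. They suggest the following question.
\begin{quote}
\emph{A step of $1/L$ per proximal evaluation and of $1/(2L)$ per gradient: are these the prices of two particular schemes, or the prices that every method has to pay?}
\end{quote}

\paragraph{Contribution.}
We prove that the bound $LD^2/(2K)$ of~\cite{bscb} for FBF is the best that any method can guarantee with $K$ proximal evaluations (Theorem~\ref{thm:prox}). To our knowledge, this is the first exact oracle complexity for the gap of smooth convex-concave problems. The optimal method needs no momentum, no anchoring and no knowledge of $K$ or $D$.

For gradients, we determine the exact complexity of the accuracy certificate through which such gap bounds are proved, over all smooth games (Theorem~\ref{thm:grad}). The same run of FBF is optimal for this problem too. Its tie with FBFp has a simple cause: FBF \emph{is} FBFp with every second step size set to zero, and the analysis only constrains the sum of two consecutive step sizes.

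Finally, we show that monotonicity breaks this tie (Theorem~\ref{thm:gain}). The exact gradient constant for monotone problems remains open.

\paragraph{Organization.}
Section~\ref{sec:setting} recalls the problem, the methods and the known lower bounds. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} illustrates them with two examples. All proofs are in the appendix.

\section{Minimax problems and their oracles}\label{sec:setting}

\subsection{Regularized minimax problems}

We consider
\begin{equation}\label{eq:minimax}
\min_{x\in\R^d}\max_{y\in\R^n}\ \Psi(x,y):=f(x)+\Phi(x,y)-h(y),
\end{equation}
where $\nabla\Phi$ is $L$-Lipschitz and $f,h$ are proper, convex and lower semicontinuous. Constraints $x\in X$, $y\in Y$ correspond to the indicator functions $f=\delta_X$, $h=\delta_Y$. With $w=(x,y)\in\R^m$, $F:=(\nabla_x\Phi,-\nabla_y\Phi)$ and $r(w):=f(x)+h(y)$, the first-order condition reads
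\begin{equation}\label{eq:incl}
0\in F(w)+\partial r(w).
\end{equation}
If $\Phi$ is convex-concave, then $F$ is monotone. Our upper bounds are proved for the inclusion~\eqref{eq:incl} with an $L$-Lipschitz operator $F:\R^m\to\R^m$ and any proper, convex and lower semicontinuous $r$. Our lower bounds already hold for constrained problems of the form~\eqref{eq:minimax}.

\subsection{Solving the inclusion}

Let $\prox_{\alpha r}(u)$ denote the minimizer of $\alpha r+\frac12\norm{\cdot-u}^2$. Tseng's method iterates
\begin{equation}\label{eq:fbf}
\text{FBF:}\ \left\lfloor\begin{array}{l}
w_k=\prox_{\alpha r}(z_k-\alpha F(z_k))\\
z_{k+1}=w_k+\alpha(F(z_k)-F(w_k)).
\end{array}\right.
\end{equation}
EG uses $z_{k+1}=\prox_{\alpha r}(z_k-\alpha F(w_k))$ instead. FBFp replaces both occurrences of $F(z_k)$ in~\eqref{eq:fbf} by $F(w_{k-1})$. Table~\ref{tab} lists what it costs to compute $w_0,\dots,w_{K-1}$, together with the standard guarantee for their average.

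\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Method & step size & gradients & proximal steps & gap bound\\
\midrule
EG & $1/L$ & $2K-1$ & $2K-1$ & $LD^2/(2K)$\\
FBFp & $1/(2L)$ & $K$ & $K$ & $LD^2/K$\\
FBF & $1/L$ & $2K-1$ & $K$ & $LD^2/(2K)$\\
\bottomrule
\end{tabular}
\caption{Cost and guarantee of $K$ iterations.}\label{tab}
\end{table}

\subsection{Lower bounds}

The order $1/K$ is optimal for gradient oracles by the work of Nemirovski~\cite{nem92,mirrorprox} and of Ouyang and Xu~\cite{ouyangxu}. Lower bounds that allow proximal steps were given by Woodworth and Srebro~\cite{ws} for finite sums, and by Zhang, Hong and Zhang~\cite{zhz} for strongly convex-concave problems. These results identify the order of the complexity.

Exact values are known for smooth convex minimization~\cite{kimfessler,drori}, composite minimization~\cite{optista} and fixed point residuals~\cite{parkryu}. Closer to our setting, Shugart and Altschuler~\cite{shugart} study leading constants for the distance and the gradient norm on unconstrained affine problems. Shehu~\cite{shehu} shows that the bound $1/(2L)$ on the constant step size of FBFp is sharp for monotone inclusions, which is a statement about that one method.

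Our hard instances reveal one hidden direction per round of queries. This pattern is classical. The way we use it against randomized and parallel methods follows~\cite{nem94,ws,carmon}. What is new are the two instances, and ways of hiding them that lose nothing in the constant.

\section{Main results}\label{sec:main}

\subsection{Measure of optimality}

Given a starting point $z_0$ and $D>0$, let
\[
B:=\{z\in\dom r:\norm{z-z_0}\le D\},
\]
which we assume to be nonempty. Following~\cite{bscb}, the restricted gap of a point $w$, written $w=(u,v)$ in the minimax case, is
\[
G_B(w):=\begin{cases}
\sup_{(x,y)\in B}\ \Psi(u,y)-\Psi(x,v)&\text{for problem~\eqref{eq:minimax}},\\
\sup_{z\in B}\ \ip{F(z)}{w-z}+r(w)-r(z)&\text{for a general inclusion~\eqref{eq:incl}}.
\end{cases}
\]
In~\cite{bscb} the supremum runs over a set of diameter $D$ containing $z_0$. Our upper bounds cover all such sets. Our lower bounds use a single comparison point $z\in B$, so they also hold for one such set, the segment $[z_0,z]$.

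Gap bounds are usually derived from a second quantity. For a finitely supported probability measure $\pi=\sum_k\lambda_k\delta_{w_k}$, where $\delta_{w_k}$ denotes a point mass, put
\[
g(w,z):=\ip{F(w)}{w-z}+r(w)-r(z),\qquad R_B(\pi):=\sup_{z\in B}\sum_k\lambda_k\,g(w_k,z).
\]
In the terminology of~\cite{nor}, $\pi$ is an \emph{accuracy certificate} and $R_B(\pi)$ is its \emph{residual}. If $F$ is monotone, then the mean $\bar w$ of $\pi$ satisfies
\begin{equation}\label{eq:GR}
G_B(\bar w)\le R_B(\pi).
\end{equation}
Without monotonicity, $R_B$ still measures the players' linearized regret against fixed deviations. It is the error in the \emph{expected variational inequality} of~\cite{evi}. A point $z\in\dom r$ is called a \emph{Minty solution} if $g(w,z)\ge0$ for all $w$.

\subsection{Methods}

We allow the step sizes of FBFp to vanish, with the convention that $\prox_{0r}$ is the identity.

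\begin{algo}[FBFp with nonnegative step sizes]\label{alg:main}
Given $w_{-1}=z_0$ and $\alpha_0,\dots,\alpha_{N-1}\ge0$, not all zero, compute $w_0,\dots,w_{N-1}$ from
\[
\left\lfloor\begin{array}{l}
w_k=\prox_{\alpha_k r}(z_k-\alpha_kF(w_{k-1}))\\
z_{k+1}=w_k+\alpha_k(F(w_{k-1})-F(w_k)).
\end{array}\right.
\]
Return the measure $\pi$ that gives $w_k$ a weight proportional to $\alpha_k$, and its mean $\bar w$.
\end{algo}

This takes $N$ evaluations of $F$, and one proximal step for each nonzero $\alpha_k$. If $\alpha_k=0$, then $w_k=z_k=z_{k+1}$, so the next iteration works with a fresh gradient. Hence the step sizes $(\alpha,0,\alpha,\dots,0,\alpha)$ with $N=2K-1$ reproduce $K$ iterations of FBF.

We compare this algorithm with two large classes of methods, described formally in Appendix~\ref{app:def}. Fix any integer $M\ge1$.
\begin{itemize}
\item A method with \emph{$K$ proximal rounds} knows $\Phi$, or $F$, completely. In each round it may evaluate $\prox_{\lambda r}(u)$ for $M$ pairs $(\lambda,u)$ of its choice. It outputs a point.
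\item A method with \emph{$N$ gradient rounds} knows $r$ completely. In each round it may evaluate $F$, and $\Phi$ in the minimax case, at $M$ points of its choice. It outputs a certificate.
\end{itemize}
Both kinds may be randomized, and their queries and outputs are unrestricted. The case $M=1$ is the usual count of oracle calls.

\subsection{Optimality}

Define
\[
\tau_N:=\begin{cases}N+1&\text{if $N$ is odd},\\ \sqrt{N(N+2)}&\text{if $N$ is even}.\end{cases}
\]

\begin{theorem}[upper bound]\label{thm:upper}
Let $F$ be $L$-Lipschitz. Run Algorithm~\ref{alg:main} with
\begin{enumerate}[(i)]
\item $N$ odd, $\alpha_k=1/L$ for even $k$ and $\alpha_k=0$ for odd $k$, which is FBF, or
\item $N$ even, $\alpha_k=(N-k)/(L\tau_N)$ for even $k$ and $\alpha_k=(k+1)/(L\tau_N)$ for odd $k$.
\end{enumerate}
Then $R_B(\pi)\le LD^2/\tau_N$. If $F$ is monotone, the same bound holds for $G_B(\bar w)$.
\end{theorem}

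Case (i) is the estimate of~\cite[Theorem~3.1]{bscb}. Our first main result says that no other use of its $K=(N+1)/2$ proximal steps improves on it.

\begin{theorem}[proximal steps]\label{thm:prox}
Let $K,M\ge1$, $L,D>0$ and $\varepsilon\in(0,1)$. There are a dimension $d$ and a function $\Phi$ on $\R^d\times\R^d$, bilinear up to linear terms and with $L$-Lipschitz gradient, such that the following holds for $z_0=0$. For every method with $K$ proximal rounds there are compact convex sets $X=Y\ni0$, with $X\times Y$ of diameter at most $D$, on which its output $\hat w$ satisfies
\[
G_B(\hat w)\ge(1-\varepsilon)\frac{LD^2}{2K}
\]
with probability at least $1-\varepsilon$.
\end{theorem}

Here $B=X\times Y$, so $G_B$ is the ordinary duality gap. Up to a rotation and translations, the coupling is $L\ip{x}{y}$. The result does not rest on the infinite gap of infeasible points: the proof also covers a finite, Lipschitz regularizer.

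A round evaluates $\prox_{\lambda r}$, so it serves both players simultaneously, as in~\cite{bscb}. A method that lets one player react to the other's proximal step, such as~\cite{cp}, spends two rounds per sweep. For $K$ such sweeps the theorem gives $LD^2/(4K)$.

Our second main result concerns gradients.

\begin{theorem}[gradients]\label{thm:grad}
Let $N,M\ge1$, $L,D>0$ and $\varepsilon\in(0,1)$. There are products of simplices $X=Y\ni0$, with $X\times Y$ contained in the ball of radius $D$ around $z_0=0$, such that the following holds. For every method with $N$ gradient rounds there is a function $\Phi$ with $L$-Lipschitz gradient on which its output $\hat\pi$ satisfies
\[
R_B(\hat\pi)\ge(1-\varepsilon)\frac{LD^2}{\tau_N}
\]
with probability at least $1-\varepsilon$. This problem has a Minty solution, but it is not required to be convex-concave.
\end{theorem}

Both criteria are nonnegative on these instances, so the lower bounds carry over to expectations. Letting $\varepsilon\to0$ gives the exact values.

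\begin{corollary}
Fix $L,D,M$, and let the suprema below range over problems in all dimensions. For all $K,N\ge1$,
\[
\min_{\substack{\text{methods with $K$}\\ \text{proximal rounds}}}\ \sup_{F\text{ monotone}}\E[G_B(\hat w)]=\frac{LD^2}{2K},
\qquad
\min_{\substack{\text{methods with $N$}\\ \text{gradient rounds}}}\ \sup_{F\text{ arbitrary}}\E[R_B(\hat\pi)]=\frac{LD^2}{\tau_N}.
\]
This holds for the minimax problems~\eqref{eq:minimax} as well as for the inclusions~\eqref{eq:incl}. For $N=2K-1$, both minima are attained by $K$ iterations of FBF with step size $1/L$.
\end{corollary}

One may wonder whether the instance in Theorem~\ref{thm:grad} can be made convex-concave. It cannot, as two small inertial terms added to FBFp show.

\begin{algo}[FBFp with two inertial terms]\label{alg:inertial}
Set $w_k=z_0$ for $k<0$ and $\beta=18/(37L)$. For $k=0,\dots,N-1$ compute
\[
\left\lfloor\begin{array}{l}
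u_k=w_{k-1}+\frac{3}{74}(w_{k-1}-w_{k-2})+\frac{5}{74}(w_{k-2}-w_{k-3})\\[2pt]
w_k=\prox_{\beta r}\big(u_k-\beta(2F(w_{k-1})-F(w_{k-2}))\big).
\end{array}\right.
\]
Return the uniform measure $\pi$ on $w_0,\dots,w_{N-1}$ and its mean $\bar w$.
\end{algo}

\begin{theorem}[a net gain under monotonicity]\label{thm:gain}
Let $F$ be monotone and $L$-Lipschitz. With $N$ evaluations of $F$, Algorithm~\ref{alg:inertial} achieves
\[
G_B(\bar w)\le R_B(\pi)\le\frac{11}{12}\cdot\frac{LD^2}{N}.
\]
\end{theorem}

For $N\ge12$ this is smaller than $LD^2/\tau_N$. We do not claim that $11/12$ is optimal. By Theorem~\ref{thm:prox}, any method that beats FBF in this way must take more proximal steps than FBF does.

\section{Examples}\label{sec:examples}

\subsection{Naming the larger number}\label{sec:game}

We describe the idea behind Theorem~\ref{thm:prox}. View $\C^K$ as a real Euclidean space, let $e_0,\dots,e_{K-1}$ be its standard complex basis, and let $J$ be multiplication by $\mathrm i$. Put
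\[
v_k=\sum_{j<k}(e_j+Je_j)+e_k\quad(0\le k<K),\qquad v_K=\sum_{j<K}(e_j+Je_j).
\]
Then $\ip{Jv_k}{v_l}=\operatorname{sign}(l-k)$. On the simplex spanned by these points, the coupling $\ip{Jx}{y}$ is therefore the game in which the larger number wins.

Started at the origin with $\alpha=1$, FBF produces $w_k=(v_k,v_k)$, so it finds one new number per projection. After $K$ projections both players still lose against $v_K$. The gap is $2$, and $D^2=2\norm{v_K}^2=4K$, which is equality in the bound $D^2/(2K)$.

This simplex is not yet hard for all methods, because projecting a distant random point may return a late vertex. In the proof we replace the vertices by tiny balls of decreasing radii. In high dimension, each ball then shields all the later ones.

\subsection{A constant operator}

Let $r=0$ and $F\equiv c$, with $\norm c=D/(\alpha(K+1))$. With constant step size $\alpha$, both EG and FBFp produce $w_k=z_0-(k+1)\alpha c$. The average of $K$ iterates has gap $D^2/(2\alpha(K+1))$. Their bounds in Table~\ref{tab} are thus tight up to the factor $K/(K+1)$. Within their standard step size ranges, both methods need asymptotically at least twice as many proximal steps as FBF in the worst case.

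\section{Conclusion}

The guarantee of FBF with step size $1/L$ and uniform averaging is the exact proximal complexity of convex-concave minimax problems. It is also the exact gradient complexity of accuracy certificates for general smooth games. This explains why recycling gradients brought no improvement in~\cite{bscb}: their analysis uses monotonicity only in the last step~\eqref{eq:GR}, and no analysis of that kind can improve on FBF, whatever the method. Using monotonicity between iterates does give an improvement, whose exact size we leave open.

\appendix

\section{Definitions}\label{app:def}

An \emph{oracle} $O$ maps queries to answers. The proximal oracle is $(\lambda,u)\mapsto\prox_{\lambda r}(u)$ for $\lambda>0$. The gradient oracle is $w\mapsto(\Phi(w),F(w))$, or $w\mapsto F(w)$ for a general inclusion.

A \emph{method with $T$ rounds} is given the dimension, $L$, $D$, $z_0$, the known part of the problem and a random seed. In each round $k=0,\dots,T-1$ it submits $M$ queries. These are measurable functions of what it was given and of the answers from earlier rounds. Its output is a measurable function of the same data after the last round. The number $M$ does not depend on the dimension.

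\section{Refined theorem}

Theorem~\ref{thm:upper} is a special case of a statement for general step sizes.

\begin{theorem}\label{thm:refined}
Let $F$ be $L$-Lipschitz, and suppose that the step sizes of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:steps}
2L\sum_{k=0}^{N-1}\alpha_kt_kt_{k+1}\le\sum_{k=0}^Nt_k^2\qquad\text{for all }t\in\R^{N+1}.
\end{equation}
Then $R_B(\pi)\le D^2/\big(2\sum_k\alpha_k\big)$.
\end{theorem}

Put $\alpha_{-1}=\alpha_N=0$. Condition~\eqref{eq:steps} holds whenever $\alpha_{k-1}+\alpha_k\le1/L$ for $0\le k\le N$, which covers both FBF and FBFp.

Taking $t=(1,\dots,1)$ shows that~\eqref{eq:steps} implies $2L\sum_k\alpha_k\le N+1$. In the case of equality, this $t$ minimizes the difference of the two sides. Differentiating then gives $\alpha_{k-1}+\alpha_k=1/L$ for $0\le k\le N$. So for odd $N$, FBF is the only choice satisfying~\eqref{eq:steps} with the largest possible sum of step sizes.

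\section{Proofs}

\subsection{Preparations}

Inequality~\eqref{eq:GR} is standard, see~\cite[Lemma~D.1]{bscb}. By convexity-concavity or by monotonicity, $g(w,z)$ dominates the expression whose supremum defines $G_B(w)$. That expression is convex in $w$, and Jensen's inequality applies.

It suffices to prove each lower bound for $L=1$ and one convenient value of $D$. Indeed, replacing $\Psi$ by $L\lambda^2\Psi(\cdot/\lambda)$ multiplies the Lipschitz constant by $L$, distances by $\lambda$, and both criteria by $L\lambda^2$.

The following weights appear in both the upper and the lower bound for gradients. Let $\kappa=1$ if $N$ is odd and $\kappa=\sqrt{N/(N+2)}$ if $N$ is even. For $-1\le i\le N$, let $\gamma_i=\kappa^{1/2}$ if $i$ is even and $\gamma_i=\kappa^{-1/2}$ if $i$ is odd. Then
\begin{equation}\label{eq:gamma}
\gamma_{i-1}\gamma_i=1,\qquad\sum_{i=0}^N\gamma_i^2=\tau_N,\qquad2^{-1/4}\le\gamma_i\le2^{1/4}.
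\end{equation}

The next lemma is the usual coupling argument, compare~\cite{ws,carmon}.

\begin{lemma}\label{lem:hide}
Let an oracle $O$ depend on independent random indices $\sigma_0,\dots,\sigma_T$, which are independent of everything given to the method. For $0\le k<T$, let $O_k$ be an oracle depending only on $\sigma_0,\dots,\sigma_k$. Suppose that, for every such $k$ and every fixed query $u$,
\[
\mathbb P\big(O(u)\ne O_k(u)\mid\sigma_0,\dots,\sigma_{k-1}\big)\le p.
\]
Then the output of a method with $T$ rounds agrees, with probability at least $1-TMp$, with a random variable that is independent of $\sigma_T$.
\end{lemma}

\begin{proof}
Run the method a second time with the same seed, answering round $k$ by $O_k$. The output of this run is independent of $\sigma_T$. Its queries in round $k$ depend only on the seed and on $\sigma_0,\dots,\sigma_{k-1}$. Hence each of them is answered differently by $O$ and $O_k$ with probability at most $p$. If this happens for none of the $TM$ queries, the two runs coincide, by induction on the rounds.
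\end{proof}

We also need a cutoff that barely changes the Lipschitz constant of a gradient.

\begin{lemma}\label{lem:cutoff}
For $\theta\in(0,1)$ there are $\rho\in(0,1)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with
\[
\chi=0\text{ on }[0,\rho],\qquad\chi=1\text{ on }[1,\infty),\qquad t|\chi'(t)|\le\theta,\qquad t^2|\chi''(t)|\le\theta.
\]
Moreover, let $c>0$ and $\zeta(v)=\chi(\norm v/c)$. Let $\psi$ be a $C^2$ function with $\norm{\nabla^2\psi}\le\Lambda$ everywhere, and with $|\psi(v)|\le A\norm v^2$ and $\norm{\nabla\psi(v)}\le A\norm v$ whenever $\norm v\ge\rho c$. Then the Hessians of $\zeta\psi$ and $(1-\zeta)\psi$ have norm at most $\Lambda+3A\theta$.
\end{lemma}

\begin{proof}
Take a smooth $\chi_0:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $\chi(t)=\chi_0(b\log t)$ and $\rho=\exp(-1/b)$. Since $t\chi'=b\chi_0'$ and $t^2\chi''=b^2\chi_0''-b\chi_0'$, any small enough $b>0$ will do.

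The Hessian of a radial function has as eigenvalues its second radial derivative and its first radial derivative divided by the radius. Therefore $\norm v\norm{\nabla\zeta(v)}\le\theta$ and $\norm v^2\norm{\nabla^2\zeta(v)}\le\theta$. Both derivatives vanish for $\norm v<\rho c$. The claim now follows from the product rule.
\end{proof}

\subsection{A unified estimate}

\begin{proposition}\label{prop:unified}
Let $z\in\dom r$, and append $w_N:=z$ to the iterates of Algorithm~\ref{alg:main}. With $t_k:=\norm{w_k-w_{k-1}}$,
\[
\sum_{k:\,\alpha_k>0}\alpha_kg(w_k,z)\le\frac12\norm{z_0-z}^2-\frac12\sum_{k=0}^Nt_k^2+L\sum_{k=0}^{N-1}\alpha_kt_kt_{k+1}.
\]
\end{proposition}

\begin{proof}
Write $\Delta_k=w_k-w_{k-1}$ and $\Gamma_k=F(w_k)-F(w_{k-1})$, and set $\alpha_{-1}\Gamma_{-1}=0$. Then $z_k=w_{k-1}-\alpha_{k-1}\Gamma_{k-1}$. If $\alpha_k>0$, the inclusion $z_k-\alpha_kF(w_{k-1})-w_k\in\alpha_k\partial r(w_k)$ gives
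\[
\alpha_kg(w_k,z)\le\ip{-\Delta_k+\alpha_k\Gamma_k-\alpha_{k-1}\Gamma_{k-1}}{w_k-z}.
\]
If $\alpha_k=0$, then $w_k=z_k$ and the right-hand side vanishes. We may therefore sum the right-hand side over all $k=0,\dots,N-1$. Since $w_N=z$, the three point identity yields
\[
-\sum_{k=0}^{N-1}\ip{\Delta_k}{w_k-z}=-\sum_{k=0}^{N}\ip{\Delta_k}{w_k-z}=\frac12\norm{z_0-z}^2-\frac12\sum_{k=0}^Nt_k^2.
\]
By summation by parts, the remaining terms add up to $-\sum_{k=0}^{N-1}\alpha_k\ip{\Gamma_k}{\Delta_{k+1}}$. We conclude with $\norm{\Gamma_k}\le Lt_k$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:refined} and~\ref{thm:upper}]
Theorem~\ref{thm:refined} follows from Proposition~\ref{prop:unified} and~\eqref{eq:steps}, after dividing by $\sum_k\alpha_k$ and taking the supremum over $z\in B$.

In both cases of Theorem~\ref{thm:upper} we have $L(\alpha_{k-1}+\alpha_k)=\gamma_k^2$ for $0\le k\le N$, where $\alpha_{-1}=\alpha_N=0$. Summing over $k$ gives $2L\sum_k\alpha_k=\tau_N$. By~\eqref{eq:gamma}, $2t_kt_{k+1}\le t_k^2/\gamma_k^2+t_{k+1}^2/\gamma_{k+1}^2$. Multiplying by $L\alpha_k$ and summing gives~\eqref{eq:steps}. The bound on the gap follows from~\eqref{eq:GR}.
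\end{proof}

\subsection{Proximal steps}

\paragraph{The instance.}
Fix a small $\theta\in(0,1)$ and a large integer $s$. We work in $\C\times(\C^s)^{K+1}$, viewed as a real Euclidean space. Multiplication by $\mathrm i$ is an orthogonal and skew-symmetric map $J$. Let $e$ be a fixed unit vector of the first factor, and call the other factors blocks $0,\dots,K$. The coupling is
\[
\Phi(x,y)=\ip{Jx}{y}+\theta^{-1}\ip{e}{y-x}.
\]
Its gradient is $1$-Lipschitz, and $\Phi(x,y)=-\Phi(y,x)$.

Draw $\sigma_0,\dots,\sigma_K$ independently and uniformly from $\{1,\dots,s\}$. Let $e_k$ be the $\sigma_k$-th standard basis vector of block $k$. Define $v_{-1}=0$ and
\[
v_k=\theta e+\sum_{j=0}^{k-1}(e_j+Je_j)+e_k\quad(0\le k<K),\qquad
v_K=\theta e+\sum_{j=0}^{K-1}(e_j+Je_j)+\theta e_K.
\]
The distance between any two of these points is at most $V:=\norm{v_K}=\sqrt{2K+2\theta^2}$.

Let $C_k$ be the convex hull of the closed balls with centers $v_j$ and radii $\varrho_j=(K-j)\theta^2$, for $-1\le j\le k$. This set depends only on $\sigma_0,\dots,\sigma_k$. We take $X=Y=C:=C_K$. It contains $0$, and its diameter is at most
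\[
D_1:=V+2(K+1)\theta^2.
\]
We set $D=\sqrt2D_1$.

Let $Q_k$ be the orthogonal projection onto blocks $k,\dots,K$. Let $\Pi_k$ be the orthogonal projection onto the span of $e_j,Je_j$ for $k\le j\le K$. Put $\eta=\theta^2/(\theta^2+V)$, so that $\eta\le\theta^2$. For a fixed vector $u$ we have $\E\norm{\Pi_ku}^2=\norm{Q_ku}^2/s$. By Markov's inequality, the condition
\begin{equation}\label{eq:blind}
\norm{\Pi_ku}\le\eta\norm{Q_ku}
\end{equation}
fails with probability at most $1/(s\eta^2)$. This event involves only $\sigma_k,\dots,\sigma_K$.

\begin{lemma}\label{lem:shield}
If $0\le k<K$ and $u$ satisfies~\eqref{eq:blind}, then the projections of $u$ onto $C$ and $C_k$ coincide.
\end{lemma}

\begin{proof}
Let $x$ be the projection of $u$ onto $C_k$, and let $\nu=u-x$. If $\nu=0$ there is nothing to prove. Otherwise $x$ maximizes $\ip{\nu}{\cdot}$ over $C_k$, so it is a convex combination of the form
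\[
x=\sum_{j=-1}^k\lambda_j\Big(v_j+\varrho_j\frac{\nu}{\norm\nu}\Big).
\]
Hence $\nu':=u-\sum_{j\le k}\lambda_jv_j$ is a positive multiple of $\nu$. The orthogonal projection $Q_k-\Pi_k$ annihilates every $v_j$, so
\[
\norm{\nu'}\ge\norm{(Q_k-\Pi_k)u}\ge(1-\eta)\norm{Q_ku}.
\]
Let $l>k$. The vector $v_l-v_k$ is a linear combination of $Je_k$ and of $e_j,Je_j$ with $j>k$. It therefore lies in the range of $\Pi_k$ and is orthogonal to $v_{-1},\dots,v_k$. Consequently
\[
\ip{\nu'}{v_l-v_k}=\ip{\Pi_ku}{v_l-v_k}\le\eta V\norm{Q_ku}\le\frac{\eta V}{1-\eta}\norm{\nu'}=\theta^2\norm{\nu'}.
\]
Since $\varrho_k-\varrho_l\ge\theta^2$, we obtain
\[
\ip{\nu}{v_l}+\varrho_l\norm\nu\le\ip{\nu}{v_k}+\varrho_k\norm\nu\le\ip{\nu}{x}.
\]
So $x$ maximizes $\ip{\nu}{\cdot}$ over all of $C$, which characterizes the projection of $u$ onto $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
A proximal query consists of two projections onto $C$. By Lemma~\ref{lem:shield}, we can apply Lemma~\ref{lem:hide} with $T=K$, with $O_k$ the projection onto $C_k\times C_k$, and with $p=2/(s\eta^2)$. We then use~\eqref{eq:blind} with $k=K$ for both components of the variable that is independent of $\sigma_K$. With probability at least $1-2(KM+1)/(s\eta^2)$, the output $\hat w=(\hat x,\hat y)$ thus satisfies
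\begin{equation}\label{eq:output}
|\ip{e_K}{\hat x}|\le\theta^2\norm{\hat x},\qquad|\ip{e_K}{\hat y}|\le\theta^2\norm{\hat y}.
\end{equation}

For $0\le k<K$, only block $k$ contributes to $\ip{Jv_k}{v_K}$, and we get $\Phi(v_k,v_K)=\ip{Je_k}{e_k+Je_k}=1$. Moreover, $\Phi(0,v_K)=1$ and $\Phi(v_K,v_K)=0$. The affine function
\[
\ell(x):=\Phi(x,v_K)+\theta^{-1}\ip{e_K}{x}
\]
therefore equals $1$ on the convex hull of $v_{-1},\dots,v_K$. It is Lipschitz with constant $A:=V+2/\theta$.

Let $t=\dist(\hat x,C)$. The distance from $\hat x$ to that convex hull is at most $t+(K+1)\theta^2$, and $\norm{\hat x}\le t+D_1$. On the event~\eqref{eq:output}, this gives
\[
\Phi(\hat x,v_K)+(A+\theta)\dist(\hat x,C)\ge1-\xi,\qquad\xi:=A(K+1)\theta^2+\theta D_1.
\]
The same holds for $\hat y$. The regularizers $f=h=\delta_C$ dominate $(A+\theta)\dist(\cdot,C)$ and vanish at $v_K$. Comparing with $(v_K,v_K)\in B$, we conclude that
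\[
G_B(\hat w)\ge f(\hat x)+\Phi(\hat x,v_K)+\Phi(\hat y,v_K)+h(\hat y)\ge2-2\xi.
\]

As $\theta\to0$ we have $\xi\to0$ and $D^2/(2K)\to2$. Choose $\theta$ so that $2-2\xi\ge(1-\varepsilon)D^2/(2K)$. Then choose $s$ so that the failure probability is at most $\varepsilon$. This probability is an average over the indices, so some fixed choice of them works for the given method.

The argument also applies to $f=h=(A+\theta)\dist(\cdot,C)$, because $\prox_{\lambda f}(u)$ is then determined by $\lambda$, $u$ and the projection of $u$ onto $C$.
\end{proof}

\subsection{Gradients}

\paragraph{The instance.}
Fix $0<\theta\le1/(4N+6)$ and a large integer $s$. Take $\rho$ and $\chi$ from Lemma~\ref{lem:cutoff}. Write $x=(x^0,\dots,x^N)$ with $x^i\in\R^s$, and likewise for $y$. Let
\[
X=Y=\Big\{x\ge0:\ \sum_{j=1}^sx^i_j\le\gamma_i\ \text{ for }0\le i\le N\Big\}.
\]
By~\eqref{eq:gamma}, $X\times Y$ lies in the ball of radius $D:=\sqrt{2\tau_N}$ around the origin.

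Draw $\sigma_0,\dots,\sigma_N$ independently and uniformly from $\{1,\dots,s\}$, and put
\[
p_i=\tfrac12(x^i_{\sigma_i}+y^i_{\sigma_i}),\qquad q_i=\tfrac12(x^i_{\sigma_i}-y^i_{\sigma_i}),\qquad p_{-1}=\gamma_{-1},\qquad q_{-1}=0.
\]
Let $z\in X\times Y$ be the point with $x^i_{\sigma_i}=y^i_{\sigma_i}=\gamma_i$ for all $i$, and all other entries zero.

For $v\in\R^2$ define $\varphi(v)=\chi(\norm v/\theta)\,v_1v_2$. This function vanishes for $\norm v\le\rho\theta$. By Lemma~\ref{lem:cutoff}, its Hessian has norm at most $1+3\theta$. Its gradient equals $(v_2,v_1)$ for $\norm v\ge\theta$, and differs from $(v_2,v_1)$ by at most $2\theta$ elsewhere. With $c=2D/\rho$, set
\[
\Phi_0(w)=-2\sum_{i=0}^N\varphi(p_{i-1},q_i),\qquad\Phi(w)=\frac{1-\chi(\norm w/c)}{1+15\theta}\,\Phi_0(w).
\]

\begin{lemma}
The gradient of $\Phi$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
The linear map $w\mapsto(p_i,q_i)_{0\le i\le N}$ has norm $1/\sqrt2$, and the summands of $\Phi_0$ involve disjoint sets of these variables. Hence $\norm{\nabla^2\Phi_0}\le1+3\theta\le2$. Also $\Phi_0(0)=0$ and $\norm{\nabla\Phi_0(0)}=\sqrt2\gamma_{-1}\le2$. For $\norm w\ge\rho c\ge1$ it follows that $\norm{\nabla\Phi_0(w)}\le4\norm w$ and $|\Phi_0(w)|\le4\norm w^2$. Now apply Lemma~\ref{lem:cutoff} with $A=4$ and $\Lambda=1+3\theta$.
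\end{proof}

\begin{lemma}\label{lem:chain}
Every $w\in X\times Y$ satisfies $g(w,z)\ge0$. If in addition $p_N<2\theta\gamma_N$, then
\[
g(w,z)\ge b_\theta:=\frac{2-(8N+12)\theta}{1+15\theta}.
\]
\end{lemma}

\begin{proof}
Near $X\times Y$ we have $(1+15\theta)\Phi=\Phi_0$. By the chain rule,
\begin{align*}
(1+15\theta)\,g(w,z)&=\sum_{i=0}^N\Big(\frac{\partial\Phi_0}{\partial q_i}\,(p_i-\gamma_i)+\frac{\partial\Phi_0}{\partial p_i}\,q_i\Big)\\
&=2\sum_{i=0}^N\big\langle\nabla\varphi(p_{i-1},q_i),\,(-q_{i-1},\gamma_i-p_i)\big\rangle.
\end{align*}
Let $g^\circ$ be the last expression with $\nabla\varphi(p_{i-1},q_i)$ replaced by $(q_i,p_{i-1})$. Each vector $(-q_{i-1},\gamma_i-p_i)$ has norm at most $2$, so this replacement changes the value by at most $8(N+1)\theta$.

Write $\tilde p_i=p_i/\gamma_i$ and $\tilde q_i=q_i/\gamma_i$. Since $\gamma_{i-1}\gamma_i=1$,
\[
g^\circ=2\sum_{i=0}^Na_i,\qquad a_i:=\tilde p_{i-1}(1-\tilde p_i)-\tilde q_{i-1}\tilde q_i.
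\]
Feasibility gives $|\tilde q_i|\le\min\{\tilde p_i,1-\tilde p_i\}$, and this also holds for $i=-1$. It implies both
\[
a_i\ge0\qquad\text{and}\qquad a_i-(\tilde p_{i-1}-\tilde p_i)=\tilde p_i(1-\tilde p_{i-1})-\tilde q_{i-1}\tilde q_i\ge0.
\]
Let $\mu=\min_{0\le i\le N}\tilde p_i$. Use the second inequality up to an index attaining this minimum, and the first one afterwards. Since $\tilde p_{-1}=1$, telescoping gives $g^\circ\ge2(1-\mu)\ge0$.

If $\mu\ge2\theta$, then $p_i\ge\theta$ for all $i$, so the replacement changed nothing and $g(w,z)\ge0$. If $\mu<2\theta$, then $g(w,z)\ge b_\theta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
By Lemma~\ref{lem:chain}, $z$ is a Minty solution. Let $O_k$ be the gradient oracle of the function obtained from $\Phi$ by keeping only the summands $i\le k$ of $\Phi_0$. It depends only on $\sigma_0,\dots,\sigma_k$.

Consider a fixed query $w$. If $\norm w\ge c$, both $O_k$ and the true oracle return zero. If $\norm w<c$, the sum $\sum_{i\ge k}(p_i^2+q_i^2)$ involves only $\sigma_k,\dots,\sigma_N$ and has expectation at most $c^2/s$. Whenever it is smaller than $(\rho\theta)^2$, all summands $i>k$ vanish near $w$, and the two oracles agree. Thus Lemma~\ref{lem:hide} applies with $T=N$ and $p=c^2/(s\rho^2\theta^2)$. With probability at least $1-NMp$, the output $\hat\pi$ equals a measure $\pi'$ that is independent of $\sigma_N$.

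For a fixed $w\in X\times Y$, the expectation of $p_N/\gamma_N$ over $\sigma_N$ is at most $1/s$. Applying Markov's inequality twice, we find that
\[
\pi'\big(\{w\in X\times Y:p_N\ge2\theta\gamma_N\}\big)\le\theta
\]
with probability at least $1-1/(2\theta^2s)$. Outside $X\times Y$ we have $g(w,z)=+\infty$. On the intersection of the two events, Lemma~\ref{lem:chain} therefore gives $R_B(\hat\pi)\ge(1-\theta)b_\theta$.

As $\theta\to0$, this bound tends to $2=D^2/\tau_N$. We first choose $\theta$, then $s$, and finally fix the indices by averaging, as in the proof of Theorem~\ref{thm:prox}.
\end{proof}

\subsection{The inertial method}

The new ingredient here is monotonicity between iterates that are two steps apart, summed along the trajectory in the manner of an integral quadratic constraint~\cite{lrp}. A variant of FBFp with one inertial term appears already in~\cite{malitskytam}.

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
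Fix $z\in B$ and extend the iterates by $w_k=z$ for $k\ge N$. The sequences $\Delta_k=w_k-w_{k-1}$ and $\Gamma_k=F(w_k)-F(w_{k-1})$ then have finite support in $\mathbb Z$. For $0\le k<N$, the optimality condition of the proximal step gives
\[
g(w_k,z)\le\Big\langle\Gamma_k-\Gamma_{k-1}-\frac L{36}\big(74\Delta_k-3\Delta_{k-1}-5\Delta_{k-2}\big),\ w_k-z\Big\rangle.
\]
The right-hand side vanishes for all other $k$, so we may sum it over $\mathbb Z$.

Let $S_j=\sum_k\ip{\Delta_k}{\Delta_{k+j}}$. We have $z-w_k=\sum_{l>k}\Delta_l$ and $\norm{z-z_0}^2=S_0+2\sum_{i\ge1}S_i$. Hence, for $j\ge0$,
\[
\sum_k\ip{\Delta_{k-j}}{z-w_k}=\sum_{i>j}S_i=\frac12\big(\norm{z-z_0}^2-S_0\big)-\sum_{i=1}^jS_i.
\]
Together with summation by parts, this yields
\begin{equation}\label{eq:inertial}
\sum_{k=0}^{N-1}g(w_k,z)\le\frac{11L}{12}\norm{z-z_0}^2-\frac L{36}\big(33S_0-8S_1-5S_2\big)-\sum_k\ip{\Gamma_k}{\Delta_{k+1}}.
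\end{equation}
Monotonicity between $w_{k-1}$ and $w_{k+1}$ gives
\[
0\le\sum_k\ip{\Gamma_k+\Gamma_{k+1}}{\Delta_k+\Delta_{k+1}}=\sum_k\ip{\Gamma_k}{\Delta_{k-1}+2\Delta_k+\Delta_{k+1}}.
\]
We add one sixth of this sum to the last term of~\eqref{eq:inertial}. Using $\norm{\Gamma_k}\le L\norm{\Delta_k}$ and Young's inequality,
\begin{align*}
-\sum_k\ip{\Gamma_k}{\Delta_{k+1}}&\le\sum_k\Big\langle\Gamma_k,\frac{\Delta_{k-1}+2\Delta_k-5\Delta_{k+1}}6\Big\rangle\\
&\le\frac L2S_0+\frac L{72}\big(30S_0-16S_1-10S_2\big)=\frac L{36}\big(33S_0-8S_1-5S_2\big).
\end{align*}
This cancels the middle term of~\eqref{eq:inertial}. Divide by $N$, take the supremum over $z\in B$, and apply~\eqref{eq:GR}.
\end{proof}

\end{document}
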